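# Delay in the communicated acceleration can reduce the time headway of CACC below its delay-free limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-gain cooperative adaptive cruise control (CACC) law in which the predecessor's acceleration is used with a known constant delay $\ell$. String stability is understood in the $H_\infty$ sense, and the actuation lag is at most $\tau_0$. Without delay, the infimal time headway is $\tau_0$. With delay, the design of Ma, Pagilla and Darbha needs at least $\min\{\tau_0+\ell,2\tau_0\}$. We show that a negative feedforward gain turns the delay into an advantage. If the lag is anywhere in $(0,\tau_0]$, a delay of $1.8\tau_0$ permits a headway below $0.97\tau_0$, while no delay and no real gains permit $8\tau_0/9$. If the lag is known, every $\ell>0$ permits the headway $2\ell/\pi$, however large the lag is. For lags in an interval of width $\Delta$, we determine the optimal headway to leading order as $\ell\to0$, except at one critical ratio $\Delta/\ell\approx0.499$. Below this ratio it is asymptotic to $2\ell/\pi$, and above it the limit is an explicit positive fraction of $\tau_0$. The designs extend to multiple predecessors (CACC+) by buffering the communicated accelerations.

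## I. Introduction

Vehicle-to-vehicle (V2V) communication lets an automated vehicle feed forward the acceleration of the vehicle ahead. Under a constant time headway policy, the value of this information is measured by the smallest headway at which spacing errors do not amplify along the platoon.

The basic controller has three gains, which act on the predecessor's acceleration, the velocity error and the spacing error. Suppose that the actuation lag is only known to lie in $(0,\tau_0]$. Darbha, Konduri and Pagilla [2] showed that, with instantaneous communication and a feedforward gain $k_a\in(0,1)$, the minimum headway is $2\tau_0/(1+k_a)$. Ma, Pagilla and Darbha [1] included a communication delay $\ell$ and found gains for every headway above

$$
\max\left\{\frac{2(\tau_0+k_a\ell)}{1+k_a},\ \frac{\ell}{2}\right\},\qquad 0<k_a<1. \tag{1}
$$

For $\ell\le\tau_0$, the infimum of (1) is $\tau_0+\ell$, which the recent review in [3] quotes as the minimum for this setting. Related bounds are known for a pure actuation delay [4] and for laws that feed back the vehicle's own acceleration [5]–[7]. The bounds of [1], [2] and [4] all exceed $\tau_0$, and (1) deteriorates as the delay grows.

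We ask how far (1) can be lowered if the control law is kept and its gains may be any real numbers. The delay is assumed constant and known. A receiver can lengthen such a delay by buffering. Our contributions are the following.

- **Lag in $(0,\tau_0]$, as in [1].** The infimal headway over all gains and delays lies between $\frac89\tau_0$ and $\frac{63}{65}\tau_0$. Thus a suitably delayed signal permits a smaller headway than an instantaneous one (Theorem 3.1).
- **Calibrated lag.** If the lag is known, explicit gains achieve the headway $2\ell/\pi$. At the cost of a term quadratic in $\ell$, a lag interval of any width up to $0.479\ell$ is tolerated (Theorem 3.2).
- **Sharpness for small delays.** As $\ell\to0$, we prove matching upper and lower bounds for all but one limiting ratio of lag uncertainty to delay. In particular, $2/\pi$ is asymptotically the best constant (Theorem 3.3).

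Section II gives the model and three lemmas. Section III treats CACC and then CACC+. Section IV contains numerical examples, and Section V concludes.

## II. Preliminaries

As in [1], the followers are identical, and vehicle $i$ obeys

$$
\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i+a_i=u_i .
$$

Its spacing error is $\delta_i=x_i-x_{i-1}+d+hv_i$, where $d$ is the standstill distance and $h>0$ is the time headway. The CACC law is

$$
u_i(t)=k_aa_{i-1}(t-\ell)-k_v\big(v_i(t)-v_{i-1}(t)\big)-k_p\delta_i(t). \tag{2}
$$

It gives $\delta_i(s)=H(s)\delta_{i-1}(s)$, where $H=\mathcal N/\mathcal D$ and

$$
\mathcal N=k_as^2e^{-\ell s}+k_vs+k_p,\qquad
\mathcal D=\tau s^3+s^2+\gamma s+k_p,\qquad \gamma=k_v+hk_p .
$$

The lag belongs to $\mathcal T=[\tau_0-\Delta,\tau_0]\setminus\{0\}$, where $0\le\Delta\le\tau_0$. The setting of [1] is $\Delta=\tau_0$.

**Definition 2.1 (robust string stability).** A design $(h,k_a,k_v,k_p)$ with $h>0$ and real gains is *admissible* if, for every $\tau\in\mathcal T$, the polynomial $\mathcal D$ is Hurwitz and $\sup_\omega|H(j\omega)|\le1$. The infimum of $h$ over admissible designs is denoted by $h^*(\Delta,\ell)$.

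The Hurwitz requirement is equivalent to $k_p>0$ and $\gamma>\tau_0k_p$.

**Theorem 2.1 ([1, Theorem 3.1(b)]).** *If $0<k_a<1$ and $h$ exceeds (1), there are $k_v,k_p>0$ for which the design is admissible with $\Delta=\tau_0$.*

Letting $k_a\to1$ gives, for every $\Delta$,

$$
h^*(\Delta,\ell)\le\tau_0+\ell. \tag{3}
$$

Throughout, $K=|k_a|$ and $\operatorname{sinc}w=(\sin w)/w$, with $\operatorname{sinc}0=1$. The first lemma is a sufficient condition for admissibility.

**Lemma 2.1.** *Let $k_a=-K$, $k_v>0$ and $h=(1+K)/k_v$. Suppose that, for some $m\in(0,1]$,*

$$
f(\omega,\tau):=\tau^2\omega^2-2\tau k_v+1-K^2+2Kk_v\ell\operatorname{sinc}(\omega\ell)\ge m
$$

*for all $\omega\ge0$ and $\tau\in\mathcal T$. Then the design is admissible whenever $0<k_p\le m/(2\tau_0h)$.*

*Proof.* Expanding and using $hk_v=1+K$,

$$
\frac{|\mathcal D(j\omega)|^2-|\mathcal N(j\omega)|^2}{\omega^2}
=\omega^2(f-2\tau hk_p)+h^2k_p^2+2Kk_p(1-\cos\omega\ell)\ge0 .
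$$

Moreover, $\tau_0k_p\le1/(2h)<k_v<\gamma$. ∎

For the lower bounds, consider an admissible design with $h\le\tau_0$ and put

$$
\Omega=\sqrt{\frac{\gamma}{\tau_0}},\quad T=\tau_0\Omega,\quad \theta=\ell\Omega,\quad
\eta=\frac h{\tau_0},\quad \rho=\frac{k_p}{\Omega^2},\quad \sigma=\frac{k_v}{\gamma}=1-\eta\rho. \tag{4}
$$

Internal stability gives $0<\rho<1$, and hence $0<1-\rho\le\sigma<1$. With $\omega=\Omega z$ and $\lambda=\tau/\tau_0$, the quantities $\mathcal N(j\omega)/\Omega^2$ and $\mathcal D(j\omega)/\Omega^2$ become

$$
P(z)=\rho+j\sigma Tz-k_az^2e^{-j\theta z},\qquad Q(z)=\rho-z^2+jTz(1-\lambda z^2). \tag{5}
$$

The condition $(|Q|^2-|P|^2)/z^2\ge0$ reads

$$
T^2\big[(1-\lambda z^2)^2-\sigma^2\big]+(1-K^2)z^2-2\rho+2k_a(\rho\cos\theta z-\sigma Tz\sin\theta z)\ge0. \tag{6}
$$

By continuity, it also holds at $z=0$.

**Lemma 2.2.** *Every admissible design with $h\le\tau_0$ has the following properties.*

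*(a) With $\phi=\theta\sqrt{\eta\rho}$,*

$$
\eta T^2>1-k_a, \tag{7}
$$

$$
|\rho+j\sigma T-k_ae^{-j\theta}|\le1-\rho, \tag{8}
$$

$$
2(1-k_a\cos\phi)\le\eta\,(1-K^2-2k_ak_v\ell\operatorname{sinc}\phi). \tag{9}
$$

*(b) We have $k_a\ne0$, $\ell>0$ and $\Omega\ge\min\{\pi/(2\ell),(\tau_0\ell)^{-1/2}\}$. If $k_a>0$, then $\theta>\pi$.*

*(c) Define $z_1\in[0,1)$ by $z_1=\pi/\theta$ if $k_a>0$, by $z_1=2\pi/\theta$ if $k_a<0$ and $\theta>2\pi$, and by $z_1=0$ otherwise. If a number $A\ge1-K$ satisfies*

$$
\sigma^2T^2\le(1+K)(A-2\rho), \tag{10}
$$

*then $\eta A\ge1+z_1$. In particular,*

$$
\eta(1+K)\ge1+z_1. \tag{11}
$$

*Proof.* (a) Take $\lambda=1$. At $z=0$, (6) gives $\eta(1+\sigma)T^2\ge2(1-k_a)$, which implies (7). Inequality (8) is $|P(1)|\le|Q(1)|$. At $z^2=\eta\rho$ the square bracket in (6) vanishes. Since $\sigma T\theta=k_v\ell$, division by $\rho$ gives (9).

(b) Inequality (9) excludes $k_a=0$. If $0<k_a<1$ and $\phi\le\pi$, it gives $2(1-k_a)\le1-k_a^2$, which is false. Hence $\theta\ge\phi>\pi$ in this case.

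If $k_a\ge1$ and $\theta\le\pi$, the square of the left side of (8) is

$$
|\rho-k_ae^{-j\theta}|^2+\sigma^2T^2+2\sigma Tk_a\sin\theta>(1-\rho)^2,
$$

a contradiction. So again $\theta>\pi$.

If $k_a<0$ and $\theta\le\pi/2$, then (9) gives $1+K^2\le2Kk_v\ell$. Therefore $\tau_0\Omega^2\ell\ge k_v\ell\ge1$. The assertions follow.

(c) By construction, $k_ae^{-j\theta z_1}=-K$. Put $y=z_1^2$ and $b=2\rho-(1-K)y$. At $z_1$, with $\lambda=1$, (6) says

$$
(1-y)^2\ge\sigma^2+(1+K)b/T^2. \tag{12}
$$

We claim that $b\ge0$. This is clear if $k_a\ge1$. If $0<k_a<1$, then $\phi>\pi$ gives $y<\eta\rho$, so $b>0$. If $k_a<0$, then $T^2>1+K$ by (7). In that case $b<0$ would imply $(1-y)^2>\sigma^2+b>1-y$, because $\sigma^2>1-2\rho$. This is impossible.

Now (10) implies $A>2\rho$, and substituting it in (12) gives

$$
(1-y)^2\ge\sigma^2\,\frac{A-(1-K)y}{A-2\rho}\ge\sigma^2\,\frac{A(1-y)}{A-2\rho}.
$$

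Rearranging and using $\eta\rho=1-\sigma$,

$$
\eta A\,(1-z_1^2-\sigma^2)\ge2(1-\sigma)(1-z_1^2).
$$

Since $1-z_1^2-\sigma^2=2(1-\sigma)(1-z_1)-(1-\sigma-z_1)^2$, we obtain $\eta A\ge1+z_1$.

Finally, (8) gives $|\rho+j\sigma T|\le1+K-\rho$. Squaring yields (10) with $A=1+K$. ∎

The last lemma concerns a quarter-period delay. Put

$$
\beta=\pi-3,\qquad \kappa=\frac{\sqrt{4+\pi^2}}4\approx0.931,\qquad \psi(y)=\pi\operatorname{sinc}\!\Big(\frac\pi2\sqrt y\Big).
$$

**Lemma 2.3.** *For $y\ge0$ we have $\psi(y)+y-3=\chi(y)(y-1)^2$, where $\chi$ is continuous, $\chi(1)=1-\kappa^2$, and*

$$
\chi(y)\ge\frac{\beta}{1+\beta y}.
$$

*Proof.* Differentiation gives $\psi(1)=2$, $\psi'(1)=-1$ and $\psi''(1)=(12-\pi^2)/8$. By Taylor's formula,

$$
\chi(y)=\int_0^1(1-t)\,\psi''\big(1+t(y-1)\big)\,dt .
$$

Thus $\chi(1)=1-\kappa^2$. Also, $\chi(0)=\psi(0)-3=\beta$.

Let $S(w)=\operatorname{sinc}\sqrt w=\int_0^1\cos(t\sqrt w)\,dt$. Differentiating and integrating by parts three times,

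$$
S'''(w)=-\frac1{384}\int_0^1(1-t^2)^3\cos(t\sqrt w)\,dt .
$$

Hence $|S'''|\le1/840$ on $[0,\infty)$, and

$$
|\chi'|\le\frac16\cdot\frac{\pi(\pi^2/4)^3}{840}<0.01 .
$$

Since $7\beta<1$ and $\beta^2>0.02$, for $y\le7$ we get $\chi(y)\ge\beta-0.01y\ge\beta/(1+\beta y)$. For $y\ge7$, we have $|\psi(y)|\le2/\sqrt7<1$, so

$$
\frac{\beta(y-1)^2}{1+\beta y}\le\frac{(y-1)^2}{y+7}=y-9+\frac{64}{y+7}<y-4<\psi(y)+y-3 .
$$

This proves the bound for all $y\ge0$. ∎

## III. Main Results

### A. CACC with a Delayed Acceleration Signal

We begin with the uncertainty set of [1]. Part (a) below is the benchmark. For $k_a\ge0$ and $\Delta=\tau_0$, it is due to [2].

**Theorem 3.1.** *The following hold for the law (2).*

*(a) For every $\Delta$, $h^*(\Delta,0)=\tau_0$.*

*(b) If $\Delta=\tau_0$ and $\ell=\frac95\tau_0$, the following design is admissible:*

$$
h=\frac{63}{65}\tau_0,\qquad k_a=-\frac25,\qquad k_v=\frac{13}{9\tau_0},\qquad k_p=\frac{0.0035}{\tau_0^2}.
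$$

*(c) If $\Delta=\tau_0$, then for every $\ell\ge0$ every admissible design has $h>\frac89\tau_0$.*

*Proof.* (a) Combine Lemma 2.2(b) with (3).

(b) Rescale time so that $\tau_0=1$, and put $w=\omega\ell$. By Lemma 2.1, it suffices to prove

$$
f=\frac{\tau^2w^2}{3.24}-\frac{26}9\tau+0.84+2.08\operatorname{sinc}w\ge0.007
$$

for $w\ge0$ and $0<\tau\le1$.

Suppose first that $y=w^2\le4.68$. Then $f$ is smallest at $\tau=1$, and

$$
\operatorname{sinc}w\ge1-\frac y6+\frac{y^2}{120}-\frac{y^3}{5040}\ge1-\frac y6+\frac{y^2}{136}.
$$

Hence $f\ge0.031-0.0381y+0.0152y^2>0.007$.

Otherwise $w>2$. Minimizing over all real $\tau$ gives $f\ge0.007+g(w)/w$, where

$$
g(w)=2.08\sin w+0.833w-6.76/w .
$$

We check that $g>0$ on $[2,\infty)$.

- On $[2,\pi]$, $g$ is concave, with $g(2)>0.17$ and $g(\pi)>0.46$.
- On $[\pi,2\pi]$, the sine is convex. Its tangents at $5\pi/4$ and $4\pi/3$ give $\sin w\ge2.06-0.71w$ and $\sin w\ge1.22-0.5w$. Use the first bound on $[\pi,4]$ and the second on $[4,2\pi]$. The resulting minorant of $g$ is concave on each piece. Its values at $\pi$, $4$ and $2\pi$ exceed $0.1$, $0.019$ and $0.16$, respectively.
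- For $w\ge2\pi$, the bound $\sin w\ge-1$ suffices.

(c) Suppose that $\eta\le8/9$, so that Lemma 2.2 applies. As in the proof of [1, Theorem 3.1(a)], we choose the lag to make $\mathcal D(j\omega)$ real. For $z\ge1$, the value $\lambda=z^{-2}$ is allowed and gives

$$
|P(z)|\le z^2-\rho. \tag{13}
$$

*Case (1): $k_a>0$, or $k_a<0$ and $\theta>2\pi$.* The solutions of $k_ae^{-j\theta z}=-K$ are spaced $2\pi/\theta\le2z_1$ apart. One of them, $z_2$, therefore lies in $[1,1+2z_1]$. At $z_2$, inequality (13) gives (10) with $A=(1-K)z_2^2$. This forces $K<1$, so $A\ge1-K$. Lemma 2.2(c) now yields

$$
\eta(1-K)\ge\frac{1+z_1}{(1+2z_1)^2}.
$$

Add (11) and put $t=1+2z_1\in(1,3)$. Bounding $t^{-1}$ and $t^{-2}$ below by their tangents at $3/2$, we get

$$
4\eta\ge1+t+\frac1t+\frac1{t^2}\ge\frac{11}3-\frac t{27}>\frac{32}9,
$$

a contradiction.

*Case (2): $k_a<0$ and $3\pi/2\le\theta\le2\pi$.* By (7), $T>1$. Hence $\operatorname{Im}P(1)=\sigma T-K\sin\theta>1-\rho$, contradicting (8).

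*Case (3): $k_a<0$ and $\theta<3\pi/2$.* The frequency $\omega=3\pi/(2\ell)$ exceeds $\Omega$. There $\operatorname{Im}\mathcal N=k_v\omega+K\omega^2$, and (13) bounds this by $\omega^2-k_p$. Thus $K<1$. Since $\phi^2=\eta k_p\ell^2$, we also obtain

$$
0<\eta k_v\ell\le\frac{3\pi}2\eta(1-K)-\frac{2\phi^2}{3\pi}\le4.2(1-K)-0.2\phi^2. \tag{14}
$$

Put $c=1-\cos\phi\in[0,2]$. We use two elementary inequalities:

$$
\operatorname{sinc}\phi\le1-\frac c3,\qquad \phi^2\ge\max\{2c,\,4c-2\}. \tag{15}
$$

The first is Cusa's inequality. It holds for all $\phi\ge0$ because $\phi-3\sin\phi/(2+\cos\phi)$ has derivative $(1-\cos\phi)^2/(2+\cos\phi)^2$. In the second, $\phi^2\ge2c$ is standard. If $c\ge1$, then $\phi\ge\pi/2+c-1>c+1/2$, and $(c+1/2)^2\ge4c-2$.

Substituting (14) and (15) into (9) gives $G(c)\ge0$, where

$$
G(c)=\frac89(1-K^2)+2K\Big(1-\frac c3\Big)\big(4.2(1-K)-0.2\max\{2c,4c-2\}\big)-2(1+K-Kc).
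$$

The function $G$ is convex on $[0,1]$ and on $[1,2]$. Its values at the endpoints satisfy

$$
\begin{aligned}
45G(0)&=-50+288K-418K^2,\\
45G(1)&=-50+228K-292K^2,\\
45G(2)&=-50+180K-166K^2 .
\end{aligned}
$$

All three quadratics have negative discriminant. Hence $G<0$ on $[0,2]$, a contradiction. ∎

**Remark 3.1.** Any latency up to $1.8\tau_0$ can be padded to exactly $1.8\tau_0$. Part (b) therefore improves on (1) for all such latencies, with the same uncertainty set and stability criterion.

The improvement is much larger when the lag is calibrated. For $\ell>0$, write

$$
\nu=\frac{\pi}{2\ell},\qquad \tau_c=\tau_0-\frac\Delta2,\qquad \mu=\frac{\pi\Delta}{4\ell}.
$$

**Theorem 3.2.** *Let $\tau_0>0$ and $\ell>0$ be arbitrary.*

*(a) If $\Delta=0$, the following design is admissible:*

$$
h=\frac{2\ell}\pi,\qquad k_a=\frac{1-\sqrt{1+4\tau_0^2\nu^2}}2,\qquad k_v=(1-k_a)\nu,\qquad 0<k_p\le\frac\nu{8\tau_0}.
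$$

*(b) If $\mu^2<\beta$, and in particular if $\Delta\le0.479\ell$, the following design is admissible:*

$$
h=\frac{2\ell}\pi+\frac{4\ell^2}{\pi^2\tau_c},\qquad k_a=-\tau_c\nu,\qquad k_v=\tau_c\nu^2,\qquad 0<k_p\le\frac{1-\mu^2/\beta}{2\tau_0h}.
$$

*Proof.* Both designs satisfy $hk_v=1+K$, so we apply Lemma 2.1. With $y=\omega^2/\nu^2$, the last term of $f$ equals $K(k_v/\nu)\psi(y)$.

(a) Put $t=\tau_0\nu$. Then $t^2=K(1+K)$, or equivalently $(1+2K)^2-4t^2=1$. Lemma 2.3 gives $y+\psi(y)\ge3$, and hence

$$
\begin{aligned}
f&=(1+K)\big[K(y+\psi(y))+1-K-2t\big]\\
&\ge(1+K)(1+2K-2t)=\frac{1+K}{1+2K+2t}>\frac14 .
\end{aligned}
$$

(b) Put $\varepsilon=(\tau-\tau_c)\nu$ and $U=K(y-1)$, so that $|\varepsilon|\le\mu$. Then

$$
f=1+\chi(y)U^2+2\varepsilon U+\varepsilon^2y\ \ge\ 1-\varepsilon^2\Big(\frac1{\chi(y)}-y\Big). \tag{16}
$$

By Lemma 2.3, the right side is at least $1-\mu^2/\beta$. ∎

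**Remark 3.2.** A large $k_v$ creates a lightly damped mode near $\sqrt{k_v/\tau}$, which ordinarily destroys string stability. Acceleration leads velocity by a quarter period. After a quarter-period delay and a change of sign, it cancels the velocity input at that mode. Cancelling a resonance with a delayed input is the idea of Posicast control and input shaping [8], [9]. Lemma 2.3 ensures that, here, the gain is also at most one at every other frequency.

The next theorem determines how much lag uncertainty can be tolerated for small delays. Its thresholds are

$$
\mu_1=\sqrt{\kappa^{-2}-1}=\sqrt{\frac{12-\pi^2}{4+\pi^2}},\qquad \mu_2=\frac1\kappa .
$$

They correspond to $\Delta/\ell\approx0.499$ and $\Delta/\ell\approx1.368$.

**Theorem 3.3.** *Fix $\tau_0$. In (a)–(c), let $\ell\to0^+$, with $\Delta$ varying so that $\mu\to\mu_*\in[0,\infty]$.*

*(a) If $\mu_*<\mu_1$, then $h^*(\Delta,\ell)/\ell\to2/\pi$.*

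*(b) If $\mu_1<\mu_*<\mu_2$, then $h^*(\Delta,\ell)/\tau_0$ converges to the unique $\eta\in(1-\kappa^2,1)$ with*

$$
(\mu_*\eta)^{2/3}+(1-\eta)^{2/3}=\kappa^{-2/3}. \tag{17}
$$

*(c) If $\mu_*\ge\mu_2$, then $h^*(\Delta,\ell)\to\tau_0$.*

*(d) If buffering is allowed, then as $\ell\to0^+$ and $\Delta\to0$,*

$$
\inf_{\ell'\ge\ell}h^*(\Delta,\ell')=(1+o(1))\max\left\{\frac{2\ell}\pi,\ \frac\Delta{2\mu_1}\right\}.
$$

*Proof.* We use the following consequence of the discriminant test. For $p>0$ and real $a,b$,

$$
p^2\xi^2\le(\xi-a)^2+b^2\ \text{ for all }\xi\in\mathbb R
\iff p\le1\ \text{ and }\ |a|\le|b|\sqrt{p^{-2}-1}. \tag{18}
$$

*Step 1: an extremal function.* For $0\le\eta<1$, define

$$
M(\eta)=\max_{0\le\rho\le1}\ (1-\rho)\sqrt{\frac1{\kappa^2(1-\eta\rho)^2}-1}. \tag{19}
$$

Clearly $M(0)=\mu_1$. For $\eta>0$, put $B=\kappa(1-\eta)$ and $\cos\alpha=\kappa(1-\eta\rho)\in[B,\kappa]$, with $0<\alpha<\pi/2$. The expression in (19) becomes $(\sin\alpha-B\tan\alpha)/(\kappa\eta)$. This is concave in $\alpha$ and stationary where $\cos^3\alpha=B$.

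If $\eta\le1-\kappa^2$, the maximum is therefore at $\rho=0$, and $M(\eta)=\mu_1$. If $\eta>1-\kappa^2$, it is attained at some $\rho\in(0,1)$, and

$$
M(\eta)=\frac{(1-B^{2/3})^{3/2}}{\kappa\eta}.
$$

For each $\rho\in(0,1)$, the expression in (19) increases strictly with $\eta$. Thus $M$ is a continuous increasing bijection from $(1-\kappa^2,1)$ onto $(\mu_1,\mu_2)$. On this interval, $M(\eta)=\mu_*$ is equation (17).

*Step 2: the lower bound.* Consider a sequence of admissible designs, with varying $\Delta$ and $\ell$, such that $h/\tau_0\to\eta_*<1$. Assume that either $\ell\to0$ or $\eta_*=0$. We prove that

$$
\limsup\mu\le M(\eta_*),\qquad\text{and}\qquad \liminf\frac h\ell\ge\frac2\pi\ \text{ if }\eta_*=0. \tag{20}
$$

It suffices to show that every subsequence has a further subsequence satisfying (20), so we may pass to subsequences freely.

First, $T\to\infty$. If $\ell\to0$, this follows from Lemma 2.2(b). If $\eta_*=0$, then (11) gives $K\to\infty$, while (8) gives $K\le1+T$.

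We may assume that $\rho\to\rho_*$ and $\sigma\to\sigma_*=1-\eta_*\rho_*>0$. By (8), we may also assume that $P(1)\to P_0$, and we have

$$
k_ae^{-j\theta}=j\sigma T+O(1). \tag{21}
$$

If $\theta\to\infty$, take $\lambda=1$ and $z=1+\pi/\theta$. Then $|P|/T\to2\sigma_*$ and $|Q|/T\to0$, which is impossible. So we may assume that $\theta\to\theta_*<\infty$. Because $k_a$ is real, (21) forces $\cos\theta_*=0$. In particular, $\theta_*\ge\pi/2$.

By (5) and (21), $P''=O(T)$ near $z=1$, and

$$
\frac{P'(1)}{2T}\to P_1:=-\frac{j\sigma_*}2(1-j\theta_*),\qquad
p:=|P_1|=\frac{\sigma_*}2\sqrt{1+\theta_*^2}\ge\kappa\sigma_* .
$$

We may assume that $\Delta\Omega=4\theta\mu/\pi$ converges to some $W\in[0,\infty]$. Then $W\ge2\limsup\mu$.

Fix $\xi\in\mathbb R$, and fix $\varepsilon$ with $\varepsilon=0$ or $0<\varepsilon<W$. The value $\lambda=1-\varepsilon/T$ is eventually allowed. At $z=1+\xi/(2T)$,

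$$
P\to P_0+\xi P_1,\qquad Q\to\rho_*-1+j(\varepsilon-\xi).
$$

Let $\xi_0$ minimize $|P_0+\xi P_1|$ over real $\xi$. Then, for all $\xi$,

$$
p^2(\xi-\xi_0)^2\le|P_0+\xi P_1|^2\le(\xi-\varepsilon)^2+(1-\rho_*)^2 .
$$

By (18), $p\le1$ and

$$
|\varepsilon-\xi_0|\le(1-\rho_*)\sqrt{p^{-2}-1}\le M(\eta_*).
$$

The point $\xi_0$ does not depend on $\varepsilon$. Hence $W\le2M(\eta_*)$, which proves the first part of (20).

If $\eta_*=0$, then $\sigma_*=1$, and $p\le1$ forces $\theta_*=\pi/2$. Now (21) gives $k_a/T\to-1$. By (7),

$$
\frac h\ell=\frac{\eta T}\theta>\frac{1-k_a}{T\theta}\to\frac2\pi .
$$

*Step 3: designs below the first threshold.* Fix $0<\mu'<\mu_1$ and suppose that $\mu\le\mu'$. Take $h,k_a,k_v$ as in Theorem 3.2(b), so that (16) holds.

Since $1/\chi(1)-1=\mu_1^{-2}$, there are $\zeta,m\in(0,1)$, depending only on $\mu'$, such that $f\ge m$ for $|y-1|\le\zeta$. For $|y-1|\ge\zeta$, Lemma 2.3 gives

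$$
\chi(y)|U|\ge K\,\frac{\beta|y-1|}{1+\beta y}.
$$

As $\ell\to0$, we have $K\to\infty$, so the right side tends to infinity uniformly in these $y$. Once it exceeds $2\mu'$, the identity in (16) gives $f\ge1$. By Lemma 2.1, uniformly for $\mu\le\mu'$,

$$
h^*(\Delta,\ell)\le\frac{2\ell}\pi+O(\ell^2). \tag{22}
$$

*Step 4: designs between the thresholds.* Fix $\eta\in(1-\kappa^2,1)$ with $M(\eta)>\mu_*$. Let $\rho\in(0,1)$ attain the maximum in (19), and put $\sigma=1-\eta\rho$. Let $\Omega>0$ solve

$$
\ell\Omega+\arctan(\sigma\tau_c\Omega/\rho)=\pi .
$$

Put $T=\tau_c\Omega$ and $\theta=\ell\Omega$, and choose

$$
h=\eta\tau_c,\qquad k_a=-|\rho+j\sigma T|,\qquad k_v=\sigma\tau_c\Omega^2,\qquad k_p=\rho\Omega^2 .
$$

Then (5) and (6) apply with $\lambda=\tau/\tau_c=1+\varepsilon/T$, where $|\varepsilon|\le\Delta\Omega/2$. The choice of $\Omega$ gives $P(1)=0$. As $\ell\to0$,

$$
\tau_c\to\tau_0,\qquad T\to\infty,\qquad\theta\to\frac\pi2,\qquad \frac{k_a}T\to-\sigma,\qquad\frac{\Delta\Omega}2\to\mu_* .
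$$

Internal stability is the condition $\tau_c>\rho\tau_0$, which holds for small $\ell$. We verify $|P|\le|Q|$ in three ranges.

Choose $p\in(\kappa\sigma,1)$, $a>\mu_*$ and $b\in(0,1-\rho)$ with $a\le b\sqrt{p^{-2}-1}$. This is possible because $M(\eta)>\mu_*$. Put $\xi=Tz(1-z^2)$, so that $Q=\rho-z^2+j(\xi-\varepsilon z^3)$. We have $P(1)=0$, $|P'(1)|/(2T)\to\kappa\sigma$, and $P''=O(T)$ near $1$. Hence there is $\zeta>0$ such that, for all small $\ell$ and $|z-1|\le\zeta$,

$$
|P|\le p|\xi|,\qquad|\varepsilon z^3|\le a,\qquad|\rho-z^2|\ge b .
$$

By (18), $|P|\le|Q|$ in this range.

On the rest of $[0,3]$, the left side of (6), divided by $T^2$, converges uniformly in $z$ and $\tau$ to

$$
(1-z^2)^2-\sigma^2\big(1+z^2-z^2\psi(z^2)\big).
$$

By Lemma 2.3, this is at least $(1-\sigma^2)(1-z^2)^2$, which is bounded away from zero there.

Finally, for small $\ell$ we have $T\ge\max\{1,K\}$ and $\lambda\ge2/3$. Thus, for $z\ge3$,

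$$
|P|\le T(1+z+z^2)\le Tz\big(\tfrac23z^2-1\big)\le|Q|.
$$

The design is therefore admissible for small $\ell$, and $\limsup h^*/\tau_0\le\eta$.

*Step 5: conclusion.* We apply (20) to designs whose headways are within $\ell^2/\tau_0$ of the relevant infimum. Part (a) follows from (22) and the second part of (20).

By the first part of (20), every limit point $\eta_*<1$ of $h^*/\tau_0$ satisfies $M(\eta_*)\ge\mu_*$. Together with Steps 1 and 4, this proves (b). If $\mu_*\ge\mu_2$, there is no such limit point, and (3) proves (c).

For the upper bound in (d), apply (22) with the delay $\ell'=\max\{\ell,\pi\Delta/(4\mu')\}$, and then let $\mu'\uparrow\mu_1$. Nearly optimal designs thus have $h\to0$, so (20) applies to them whatever their delays $\ell'$ are. It gives

$$
h\ge\Big(\frac2\pi-o(1)\Big)\ell',\qquad \frac{\pi\Delta}{4\ell'}\le\mu_1+o(1).
$$

Together with $\ell'\ge\ell$, these prove the lower bound in (d). ∎

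**Remark 3.3.** The limiting headway jumps at the first threshold, from $0$ to $(1-\kappa^2)\tau_0\approx0.133\tau_0$. With buffering, part (d) gives approximately $\max\{0.637\ell,\ 1.276\Delta\}$. To leading order, the headway then depends on the uncertainty of the lag and not on its size.

**Remark 3.4.** These results relate to earlier work as follows.

- Negative gains were set aside in [2, Remark 2] because they worsen the delay-free bound and command braking when the predecessor accelerates. Delay changes both points. For a unit step in $a_{i-1}$, the terms $k_vv_{i-1}(t)+k_aa_{i-1}(t-\ell)$ change by $k_vt-K\mathbf 1_{t\ge\ell}$. This is nonnegative for the designs of Theorems 3.1 and 3.2, since $k_v\ell>K$.
- Ge and Orosz [10] treated the delays of acceleration links as design parameters, in platoons that mix human-driven and connected vehicles. Here one link between identical vehicles suffices to go below the delay-free optimum.
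- Feedback of the vehicle's own acceleration [5]–[7] and dynamic compensation [11] can also give headways below the lag. Those are different controllers, and our lower bounds do not apply to them.

### B. CACC+ with Buffered Acceleration Signals

For $r\ge2$ predecessors and delays $\ell',\ell''\ge\ell$, consider

$$
\begin{aligned}
u_i(t)={}&k_aa_{i-1}(t-\ell')-k_v\big(v_i(t)-v_{i-1}(t)\big)-k_p\delta_i(t)\\
&+\sum_{q=2}^r\Big[k_aa_{i-q}(t-\ell'')-k_v\big(v_i(t)-v_{i-q}(t-\ell)\big)\\
&\qquad\qquad-k_p\big(x_i(t)-x_{i-q}(t-\ell)+qd+qhv_i(t)\big)\Big].
\end{aligned}
$$

The CACC+ law of [1] is the case $\ell'=\ell''=\ell$. Away from the head of the platoon, deviations from steady motion satisfy $\delta_i=\sum_{q=1}^rH_q\delta_{i-q}$. We use the sufficient criterion for string stability employed in [1]: internal stability together with

$$
\max_{1\le q\le r}\|H_q\|_\infty\le\frac1r\qquad\text{for all }\tau\in\mathcal T. \tag{23}
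$$

**Theorem 3.4.** *For real gains and any $\Delta$, the following hold.*

*(a) If $\ell''=\ell$, this criterion requires $h>2\tau_0/(r+1)$.*

*(b) If $\ell''=\ell+\ell'$, the infimal headway under this criterion is $2h^*(\Delta,\ell')/(r+1)$. In particular, if $\Delta=0$ and $\ell'=\ell>0$, the headway $4\ell/(\pi(r+1))$ is achievable.*

*Proof.* Let $\bar H_L$ be the CACC transfer function with delay $L$, gains $rk_a,rk_v,rk_p$ and headway $(r+1)h/2$. Taking Laplace transforms gives

$$
rH_1=\bar H_{\ell'},\qquad rH_q=e^{-\ell s}\bar H_{\ell''-\ell}\quad(2\le q\le r),
$$

with a common characteristic polynomial. In (a), the criterion requires the delay-free design $\bar H_0$ to be admissible, and Lemma 2.2(b) applies. In (b), the criterion is exactly admissibility of $\bar H_{\ell'}$. The last assertion follows from Theorem 3.2(a). ∎

**Remark 3.5.** In uniform steady motion, the delayed positions add $2(r-1)\ell/(r(r+1))$ to the actual time gap. This term is the same with or without buffering.

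## IV. Numerical Examples

We take the parameters of [1], namely $\tau_0=0.5$ s and a latency of $0.1$ s. The first row below is the design used there. The other rows are rounded evaluations of the formulas proved above and do not rely on simulation.

| Design | Lag set (s) | Delay used (s) | $k_a$ | $k_v$ (s⁻¹) | $k_p$ (s⁻²) | $h$ (s) |
|---|---|---|---|---|---|---|
| [1] | $(0,0.5]$ | 0.1 | 0.5 | 0.67 | 0.014 | 0.75 |
| Theorem 3.1(b) | $(0,0.5]$ | 0.9 | −0.4 | 2.889 | 0.014 | 0.485 |
| Theorem 3.2(b) | $[0.4,0.5]$ | 0.22 | −3.213 | 22.94 | 0.5 | 0.184 |
| Theorem 3.2(b) | $[0.46,0.5]$ | 0.1 | −7.540 | 118.4 | 4 | 0.072 |
| Theorem 3.2(a) | $\{0.5\}$ | 0.1 | −7.370 | 131.5 | 3.9 | 0.064 |

The infimum of (1) for these parameters is $0.6$ s. With an undelayed acceleration signal, every lag set in the table requires $h>0.5$ s. For the full lag set, Theorem 3.1(c) excludes headways of $0.444$ s or less, whatever the delay.

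The smallest headways require large gains and an accurately held delay. They describe the limits of the linear model under the $H_\infty$ criterion. Actuator saturation, sensor noise and collision avoidance are not addressed by that criterion.

## V. Conclusion

For the three-gain CACC law, a known delay combined with a negative feedforward gain can permit a smaller headway than any delay-free design. With the lag anywhere in $(0,\tau_0]$, the infimum over all delays lies between $\frac89\tau_0$ and $\frac{63}{65}\tau_0$. With a known lag, the headway $2\ell/\pi$ is achievable for every $\ell>0$ and is asymptotically optimal as $\ell\to0$. Theorem 3.3 describes how this advantage disappears as the lag uncertainty grows. We have not determined the exact constant for the full lag set, the behavior at $\mu_*=\mu_1$, or the optimal headway when the delay is itself uncertain.
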